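# Counting the pieces of solution paths of sparse quadratic minimization with a banded or outerplanar Stieltjes matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper classifies, by the bandwidth of the Hessian, the worst-case number of pieces of the $\ell_0$-, $\ell_1$- and capped $\ell_1$-paths of sparse quadratic minimization with variables of unrestricted sign. The three paths obey the same law. With a Stieltjes matrix of order $n$, the number is $n^{\Theta(\log n)}$ for bandwidth one or two and $2^{\Theta(n)}$ from bandwidth three on. Without the Z-property, exponential growth begins at bandwidth two. In particular, this settles a question of He, Han, Gómez, Cui and Pang, and rules out strongly polynomial path tracing even for tridiagonal matrices.

The quasi-polynomial upper bound holds on all outerplanar graphs and for all piecewise quadratic separable penalties, and it comes with an exact algorithm for the path of global minimizers. Long weighted $\ell_1$-paths do not require a specially designed Hessian: every irreducible tridiagonal positive definite matrix admits $n^{(1/2-o(1))\log_2 n}$ pieces, and every Stieltjes matrix on the square grid admits $2^{\Omega(\sqrt n)}$. Finally, we characterize the subgraph-closed classes of graphs on which the paths have polynomial size.

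**Keywords** Sparse optimization · Solution paths · Stieltjes matrices · Quasi-polynomial complexity

**Mathematics Subject Classification** 90C20, 90C26, 90C31, 90C60, 62J07

## 1 Introduction

We determine how long the solution paths of sparse quadratic minimization can be when the Hessian is itself sparse. The data are a symmetric positive definite matrix $Q\in\mathbb R^{n\times n}$, vectors $q\in\mathbb R^n$ and $p\in\mathbb R^n_{++}$, and finite bounds $\ell<0<u$. For $\gamma\ge0$, consider

$$\underset{\ell\le x\le u}{\textbf{minimum}}\ \ q^\top x+\tfrac12x^\top Qx+\gamma\sum_{i=1}^np_i\,\rho(x_i).\tag{1}$$

With $\delta>0$ fixed, three penalties are of interest:

- The $\ell_0$-problem has $\rho(t)=|t|_0$, the indicator of $t\ne0$. Its value is $f_0(\gamma)$.
- The $\ell_1$-problem has $\rho(t)=|t|/\delta$. Its value is $f_1(\gamma)$.
- The capped $\ell_1$-problem has $\rho(t)=\min(|t|/\delta,1)$. Its value is $f_{\rm cap}(\gamma)$.

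Each value function is piecewise quadratic [14]. A *piece* is a maximal nondegenerate interval on which it is a polynomial. The matrix $Q$ is *Stieltjes* if it has the Z-property, that is, its off-diagonal entries are nonpositive. In that case $Q^{-1}\ge0$ entrywise, and principal submatrices and Schur complements of $Q$ are again Stieltjes.

### 1.1 Motivation

Problem (1) with a Stieltjes matrix arises in estimating a sparse Gaussian Markov random field (GMRF), where the whole path is wanted for model selection. He et al. [14] ask which of these paths can be traced in strongly polynomial time. For nonnegative variables, all three have polynomially many pieces [11, 14]. For signed variables, [14, Sect. 2] leaves open whether the $\ell_1$-path has polynomial or exponential size.

A dense counterexample would say little about the application. The matrix of a GMRF is supported on a prescribed graph, such as a chain or a band for a time series, or a grid for an image. Its entries are usually prescribed as well. We therefore ask how the size of the paths depends on the graph, and whether a favorable choice of entries can help.

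### 1.2 Summary of contributions and outline of paper

We say that $Q$ has *bandwidth* $w$ if $Q_{ij}=0$ whenever $|i-j|>w$.

**Theorem 1** *For each of $f_0$, $f_1$ and $f_{\rm cap}$, the largest number of pieces over all instances of (1) with $n$ variables and bandwidth $w$ is as follows.*

| Bandwidth | $Q$ Stieltjes | $Q$ positive definite |
|---|---|---|
| $w=1$ | $n^{\Theta(\log n)}$ | $n^{\Theta(\log n)}$ |
| $w=2$ | $n^{\Theta(\log n)}$ | $2^{\Theta(n)}$ |
| $w\ge3$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

Thus on a chain the answer to the question in [14] is neither polynomial nor exponential. The Z-property postpones exponential growth by exactly one unit of bandwidth. The results behind the table go further in three directions.

- The upper bound $n^{O(\log n)}$ holds for Stieltjes matrices on all outerplanar graphs, including trees. It covers the MCP and SCAD penalties too, and the exact global path can be computed in quasi-polynomial time (Theorem 4).
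- For $f_1$ and $f_{\rm cap}$, a suitable pair $(q,p)$ produces a long path for *every* positive definite matrix on a chain and *every* Stieltjes matrix on a grid (Theorems 8 and 10). The latter include the GMRF matrices of [14, Sect. 8.2]. These bounds apply to every path of directionally stationary (dstat) solutions of the capped problem.
- On a subgraph-closed class of graphs, the solution paths have polynomial size if and only if the class excludes some chain (Corollary 14).

Section 2 gives the setting and reviews earlier work. Section 3 proves the upper bounds. Sections 4 and 5 prove the lower bounds, and Sect. 6 assembles the classification.

**Notation:** The graph $G(Q)$ has vertex set $[n]\triangleq\{1,\dots,n\}$ and an edge $ij$ whenever $i\ne j$ and $Q_{ij}\ne0$. A path graph is called a *chain*. A graph is *outerplanar* if its vertices can be placed on a circle so that its edges are noncrossing chords. The symbol $\circ$ denotes the componentwise product.

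## 2 Some details of the problem setting

For the upper bounds we allow any penalty $\gamma\sum_i\rho_i(x_i)$ of the following *admissible* kind. Each $\rho_i$ is lower semicontinuous. The interval $[\ell_i,u_i]$ is partitioned into at most $\kappa$ *cells*, each a point or an open interval, and $\rho_i$ is a polynomial of degree at most two on each cell. Here $\kappa$ is a constant. The three penalties above are admissible with $\kappa=9$. MCP and SCAD with fixed shape parameters are also admissible.

We use four published facts.

- **(F1)** A graph of treewidth at most two, in particular an outerplanar graph, has a rooted binary tree decomposition of depth $O(\log n)$ with bags of size at most nine. It can be found in polynomial time [5].
- **(F2)** A family of subsets of an $m$-element set that shatters no set of size $d+1$ has at most $(m+1)^d$ members [19].
- **(F3)** A sequence over $k\geq 1$ symbols with no two adjacent terms equal and no subsequence $a,b,a,b$ with $a\ne b$ has length at most $2k-1$ [20].
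- **(F4)** Consider $s$ polynomials of degree at most $d$ in a bounded number of variables $(\gamma,a)$. They attain $(sd)^{O(1)}$ sign vectors. The $\gamma$-axis splits into $(sd)^{O(1)}$ intervals, on each of which the set of sign vectors attained by varying $a$ is constant. For rational coefficients, cylindrical algebraic decomposition computes these objects in polynomial time [7].

Intervals in such partitions may be single points.

**Solution paths**

For general dense matrices, Mairal and Yu [17] showed that the lasso path can have $(3^n+1)/2$ pieces. An exponential weighted $\ell_0$-path with a dense non-Stieltjes matrix appears in [14, Example 5]. The weighted fused lasso on a chain, which penalizes differences and has a separable loss, has $\Theta(n^2)$ pieces in the worst case [3].

For a fixed $\gamma$, the Stieltjes $\ell_1$- and $\ell_0$-problems are polynomially solvable [11, 13]. On trees there are quadratic-time algorithms for the $\ell_0$-problem [4] and for nonconvex box-constrained quadratic programs [8]. These results do not bound the number of pieces in $\gamma$.

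The order $n^{\Theta(\log n)}$ is familiar from parametric shortest paths. There the upper bound is due to Gusfield [12], and the lower bound to Carstensen [6], with refinements in [9, 18]. The tridiagonal $\ell_0$-problem is a shortest path problem [16], so Gusfield's bound already gives that one upper bound in Theorem 1.

Our upper bound follows his divide-and-conquer scheme. The new difficulty is that a separator carries real variables instead of finitely many states. We overcome it with an exchange argument akin to Aubry's crossing lemma [1], followed by a shattering argument of the kind used for planar distances in [15].

## 3 Paths of global minimum objectives: upper bounds

Number the cells of each variable from left to right. The *pattern* of a vector lists the cells containing its components. For $W\subseteq[n]$, let $\partial W$ be the set of vertices outside $W$ with a neighbor in $W$. Given $a\in\mathbb R^{\partial W}$, consider

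$$\underset{\ell_W\le x\le u_W}{\textbf{minimize}}\ \ (q_W+Q_{W,\partial W}\,a)^\top x+\tfrac12x^\top Q_{WW}x+\gamma\sum_{i\in W}\rho_i(x_i).\tag{2}$$

The set of minimizers is nonempty and compact. Let $x^W(a,\gamma)$ be its lexicographically smallest element. This selection is *consistent*: its restriction to $W'\subseteq W$ is $x^{W'}(a',\gamma)$, where $a'$ consists of the values that $x^W(a,\gamma)$ and $a$ take on $\partial W'$.

**Lemma 2** *Let $\mathcal C$ be a list of patterns on $W$. There are $O(n|\mathcal C|^2)$ polynomials in $(\gamma,a)$, of degree $O(n)$, whose signs determine the pattern of $x^W(a,\gamma)$ whenever that pattern belongs to $\mathcal C$. For a given pattern, $x^W(a,\gamma)$ is a rational function of $(\gamma,a)$. It is affine for the three penalties in (1).*

*Proof* Given a pattern $\pi$, fix the components whose cells are points, and let $F$ index the others. Stationarity in $x_F$ is a linear system with matrix $Q_{FF}+\gamma D_\pi$. Here $D_\pi$ is diagonal, and it is zero for the three penalties in (1).

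If $\pi$ is the pattern of $x^W(a,\gamma)$, this matrix is nonsingular. Otherwise a small move along a null vector, in either direction, would preserve optimality, and one of the two moves would be lexicographically decreasing.

Whenever the matrix is nonsingular, let $z^\pi(a,\gamma)$ be the resulting point, and call $\pi$ *valid* if $z^\pi$ has pattern $\pi$. By Cramer's rule, the components of $z^\pi$ and its objective value are rational functions of degree $O(n)$. If $\mathcal C$ contains the true pattern, then that pattern is the valid member with the smallest objective value, with ties broken lexicographically by $z^\pi$. Validity and all pairwise comparisons are decided by $O(n|\mathcal C|^2)$ sign tests. □

Let $\mathcal L_W(\gamma)$ be the set of patterns of $x^W(a,\gamma)$ as $a$ varies. The next lemma is where the Z-property and outerplanarity work together.

**Lemma 3** *Let $Q$ be Stieltjes with $G(Q)$ outerplanar. If $|\partial W|\le9$, then $|\mathcal L_W(\gamma)|\le(\kappa n+1)^{17}$ for every $\gamma\geq0$.*

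*Proof* Let $x=x^W(a,\gamma)$ and $x'=x^W(a',\gamma)$. Extend them by $a$ and $a'$ to $U\triangleq W\cup\partial W$.

*Step 1.* Every connected component $C$ of the subgraph induced by $\{i\in U: x_i>x'_i\}$ meets $\partial W$. Suppose instead that $C\subseteq W$, and exchange the components of $x$ and $x'$ on $C$. The sum of the two objective values changes by

$$-\sum_{i\in C}\ \sum_{j\in U\setminus C}Q_{ij}(x_i-x_i')(x_j-x_j').$$

This is nonpositive, because $x_j\le x_j'$ at every neighbor $j\notin C$ of $C$. Hence both new vectors are optimal. The one obtained from $x$ is lexicographically smaller than $x$, a contradiction.

*Step 2.* The same holds for $\{i\in U:x_i<x_i'\}$, so the two subgraphs have at most nine components in total. Order the vertices along the circle. Two disjoint connected sets cannot interleave as $C,C',C,C'$, since two of their chords would cross. By (F3), there are no 18 vertices, in this order, on which $x-x'$ strictly alternates in sign.

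*Step 3.* Encode a pattern $\pi$ by the set $\{(i,c)\in W\times[\kappa]:\pi_i\ge c\}$. Suppose that the sets arising from $\mathcal L_W(\gamma)$ shatter 18 pairs. These pairs have distinct first entries, because a set containing $(i,c)$ contains $(i,c')$ for all $c'<c$. Order them along the circle. One pattern selects exactly the odd-numbered pairs, and another selects exactly the even-numbered ones. The corresponding minimizers contradict Step 2. Now apply (F2). □

**Theorem 4** *Suppose that $Q$ is Stieltjes with $G(Q)$ outerplanar, or positive definite with $G(Q)$ a forest. For any admissible penalty, $[0,\infty)$ splits into $n^{O(\log n)}$ intervals, on each of which one rational function of $\gamma$ gives a global minimizer. In particular, $f_0$, $f_1$ and $f_{\rm cap}$ have $n^{O(\log n)}$ pieces. For rational data of encoding length $L$, the intervals and functions can be computed exactly in time $n^{O(\log n)}L^{O(1)}$.*

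*Proof* On a forest, changing the signs of suitable variables makes $Q$ Stieltjes and preserves admissibility. So we consider only the first case.

Take the decomposition in (F1). For a node $\tau$, let $W_\tau$ consist of the vertices that occur in bags of its subtree but not in the bag of its parent. Then $\partial W_\tau$ lies in the bag of $\tau$. Moreover, $W_\tau$ is the disjoint union of the sets of its children and at most nine further vertices.

Working upward, we construct a partition of $[0,\infty)$ into $K_\tau$ intervals on which $\mathcal L_{W_\tau}$ is constant. Let $I$ be an interval in the common refinement of the children's partitions, with $I=[0,\infty)$ at a leaf. Let $\mathcal C$ consist of all patterns on $W_\tau$ whose restrictions belong to the children's lists on $I$. Lemma 3 gives

$$|\mathcal C|\le\kappa^9(\kappa n+1)^{34}.$$

By consistency, $\mathcal C$ contains the pattern of $x^{W_\tau}(a,\gamma)$ for all $a$ and all $\gamma\in I$. The polynomials of Lemma 2 have at most ten variables. Hence (F4) splits $I$ into at most $n^C$ intervals on which $\mathcal L_{W_\tau}$ is constant, where $C$ depends only on $\kappa$. Therefore

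$$K_\tau\le n^C\Big(1+\sum_{\tau'\text{ child of }\tau}K_{\tau'}\Big).$$

The depth is $O(\log n)$, so the root has $n^{O(\log n)}$ intervals. At the root, $W_\tau=[n]$ and $\partial W_\tau=\emptyset$. Each list then has a single member, and Lemma 2 supplies the minimizer.

This construction is an algorithm, since the new lists are read off from the sign vectors in (F4). Every polynomial in Lemma 2 is obtained directly from the data by Cramer's rule. Its encoding length is thus $L^{O(1)}$, independently of the level of $\tau$. All interval endpoints are consequently algebraic numbers with descriptions of polynomial size, and they can be compared in polynomial time. □

When the recursion has bounded depth, the Z-property is unnecessary and the bound becomes polynomial.

**Proposition 5** *Fix $h$. If $G(Q)$ contains no chain on $h+1$ vertices, then $f_0$, $f_1$ and $f_{\rm cap}$ have polynomially many pieces.*

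*Proof* A depth-first search forest of $G(Q)$ has at most $h$ levels, and every edge joins a vertex to one of its ancestors. Let $W_v$ consist of $v$ and its descendants. Let $\mathcal C_v$ be the set of all patterns of $x^{W_v}(a,\gamma)$ as both $a$ and $\gamma$ vary.

Suppose that these sets have polynomial size for the children of $v$. By Lemma 2, the patterns of all the children are determined simultaneously by the signs of polynomially many polynomials. Their variables are $\gamma$ and the values at $v$ and its ancestors, at most $h+1$ in all. By (F4) and consistency, $\mathcal C_v$ has polynomial size. Induction over the $h$ levels, followed by Lemma 2 at the roots, completes the proof. □

## 4 The $\ell_1$- and capped $\ell_1$-paths: lower bounds for a given matrix

For $b\in\mathbb R^n$, $p\ge0$ and $s>0$, let $x(s)$ minimize $\frac12x^\top Qx-s\,b^\top x+\sum_ip_i|x_i|$ over $\mathbb R^n$. A sufficient condition for $x=x(s)$ is

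$$Qx+p\circ\operatorname{sign}(x)=s\,b.\tag{3}$$

Call two vectors *opposed* if some component is positive in one and negative in the other. Let $N(Q)$ be the largest number of pairwise opposed vectors $x(s)$ obtainable from a single pair $(b,p)$.

**Lemma 6** *Let $Q$ be symmetric positive definite.*

(a) *If $Q'$ is a principal submatrix or a Schur complement of $Q$, then $N(Q)\ge N(Q')$.*

(b) *For any $\delta>0$ and $\ell<0<u$, there are $q$ and $p>0$ such that $f_1$ has at least $N(Q)$ pieces and, for every $\gamma$, the $\ell_1$-minimizer is the only dstat point of the capped problem. For these data, $f_{\rm cap}=f_1$.*

*Proof* For (a), extend $b$ by zeros. In the first case, give the deleted variables weights so large that they vanish at the finitely many values of $s$ involved. In the second case, give the eliminated variables weight zero.

For (b), absorb $\delta$ into $p$, put $q=-b$, and ignore the bounds for now. The minimizer at $\gamma=1/s$ is $x(s)/s$. Opposition survives small changes of the data, so we may assume $p>0$. For $S\subseteq[n]$ and $\sigma\in\{\pm1\}^S$, write

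$$\alpha\triangleq Q_{SS}^{-1}q_S,\qquad\beta\triangleq Q_{SS}^{-1}(p_S\circ\sigma).$$

Move $q$ slightly off finitely many hyperplanes so that, for every $(S,\sigma)$, no $\alpha_i$ is zero and no two functions $\alpha_i+\gamma\beta_i$ have a common zero.

Strictly between two parameters with opposed minimizers lies a value $\gamma_0$ near which the sign vector of the minimizer is not constant. Let $x$ be the minimizer at $\gamma_0$. Put $S=\{i:|(q+Qx)_i|=\gamma_0p_i\}$ and $\sigma=-\operatorname{sign}(q+Qx)_S$. Then $x_S=-\alpha-\gamma_0\beta$. Exactly one $i\in S$ has $x_i=0$, and $\beta_i\ne0$ for this index.

The optimality conditions show that the support is $S$ on one side of $\gamma_0$ and $S\setminus\{i\}$ on the other. With support $S$ we have $f_1''=-(p_S\circ\sigma)^\top\beta$. By block inversion, the values of $f_1''$ on the two sides differ by $\beta_i^2/(Q_{SS}^{-1})_{ii}\ne0$. Hence there are at least $N(Q)$ pieces.

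Finally, let $x$ be a dstat point of the bounded $\ell_1$-problem or of the capped problem. The direction $-x$ is feasible and does not increase the penalty. Thus $(q+Qx)^\top x\le0$, which gives $\|x\|_2\le\|q\|_2/\lambda_{\min}(Q)$. Multiplying $q$ by a positive scalar only rescales the unconstrained path. For a small enough scalar, the bounds and the cap are inactive near every such $x$. Then $x$ is the unconstrained $\ell_1$-minimizer. □

### 4.1 Tridiagonal matrices

The construction makes the signs of the minimizer spell out the digits of the parameter. Fix $D\ge1$ and set

$$k_d\triangleq2^d,\qquad m_d\triangleq k_{d+1}\cdots k_D,\qquad T\triangleq\{0,\dots,m_0-1\},\qquad r_d(t)\triangleq t\bmod m_d.$$

Then $|T|=2^{D(D+1)/2}$, $r_0(t)=t$ and $r_D(t)=0$. The digits $j_d(t)\in\{0,\dots,k_d-1\}$ are defined by

$$r_{d-1}(t)=m_d\,j_d(t)+r_d(t),\qquad d=1,\dots,D.\tag{4}$$

Together they determine $t$. Put $g_0\triangleq0$ and $g_d\triangleq2g_{d-1}+2(k_d-1)$. By induction, $g_d\le d\,2^{d+1}$.

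Let $Q$ be a tridiagonal Stieltjes matrix of order $n=2g_D+1$ with all $Q_{i,i+1}<0$. The space

$$\mathcal H\triangleq\{y\in\mathbb R^n:(Qy)_i=0\text{ for }1<i<n\}$$

has dimension two. For $i<n$, define $h^i\in\mathcal H$ by $h^i_i=0$ and $Q_{i,i+1}h^i_{i+1}=-1$. We claim that

$$\operatorname{sign}(h^i_j)=\operatorname{sign}(j-i).\tag{5}$$

Indeed, suppose $h^i_j\le0$ for some $j>i+1$, and let $J=\{i+1,\dots,j-1\}$. Then $Q_{JJ}h^i_J\le0$, so $h^i_J\le0$, contradicting $h^i_{i+1}>0$. If $i>1$, row $i$ gives $h^i_{i-1}<0$, and the same argument applies on the left. It follows from (5) that an element of $\mathcal H$ is determined by any two of its components.

Call the even indices *gates*. Let $I$ be a set of consecutive gates, and let $Y:T\to\mathcal H$ be any function. A *schedule on $I$ with input $Y$* consists of numbers $c_i>0$, functions $\xi_i:T\to\{0,1\}$ and affine functions $\lambda_i$, for $i\in I$, such that

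$$\operatorname{sign}\Big(Y_i(t)+\sum_{l\in I,\ l<i}c_l\,\xi_l(t)\,h^l_i+\lambda_i(t)\Big)=2\xi_i(t)-1\qquad(i\in I,\ t\in T).\tag{6}$$

Its *increment* is $\sum_{i\in I}c_i\xi_i(t)h^i$. We write $\equiv$ for equality up to an affine function of $t$.

The next proof creates a large auxiliary signal, uses it, and then cancels it. This resembles Bennett's recursion for reversible computation [2].

**Lemma 7** *Let $0\le d\le D$, and let $I$ consist of $g_d$ consecutive gates. Let $v\in\mathcal H$ be positive throughout $I$ or negative throughout $I$. For every input $Y$, there is a schedule on $I$ with increment $\equiv r_d(t)v$ whose bits $\xi_i(t)$ determine $j_1(t),\dots,j_d(t)$.*

*Proof* For $d=0$ take the empty schedule, since $r_0(t)v$ is affine. Let $d\ge1$. Complementing the bits of a schedule for $(-Y,-v)$, and adjusting the $\lambda_i$, gives a schedule for $(Y,v)$. So we may assume that $v$ is positive on $I$.

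Split $I$ from left to right into $I_1,I_2,I_3,I_4$, of sizes $g_{d-1}$, $k_d-1$, $k_d-1$, $g_{d-1}$. Let $o$ be the odd index between $I_2$ and $I_3$. By (5), $h^o$ is negative on $I_1\cup I_2$ and positive on $I_3\cup I_4$.

*The middle gates.* For $1\le\nu<k_d$, let $i$ and $i'$ be the $\nu$th gates of $I_2$ and $I_3$. Let $\chi_\nu(t)$ be the indicator of $j_d(t)\ge\nu$, and set

$$\xi_i=1-\chi_\nu,\qquad\xi_{i'}=\chi_\nu,\qquad c_i=\frac{m_dv_{i'}}{h^i_{i'}}>0,\qquad c_{i'}=-\frac{m_dv_i}{h^{i'}_i}>0.$$

We have $c_{i'}h^{i'}-c_ih^i=-m_dv$, because both sides agree at $i$ and at $i'$. Summing over $\nu$ shows that the middle gates contribute $\equiv-m_dj_d(t)v$. Their bits determine $j_d(t)$.

*The first block.* For a large $K>0$, use the induction hypothesis on $I_1$ with input $Y$ and vector $Kh^o$. The increment is $\equiv Kr_{d-1}(t)h^o$. If $i$ is the $\nu$th gate of $I_2$ or of $I_3$, we can therefore choose $\lambda_i$ so that the expression inside (6) equals

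$$Kh^o_i\big(r_{d-1}(t)-\nu m_d+\tfrac12\big)+Y_i(t)+\sum_{l\in I_2\cup I_3,\ l<i}c_l\xi_l(t)h^l_i.$$

The first term is nonzero and has the required sign. The other terms do not depend on $K$. Since $T$ is finite, (6) holds at all middle gates when $K$ is large.

*The last block.* For large $K$, the vector $v-Kh^o$ is negative on $I_4$. Use the induction hypothesis on $I_4$ with this vector, taking as input $Y$ plus all preceding increments. By (4), the total increment is

$$\equiv Kr_{d-1}h^o-m_dj_dv+r_{d-1}(v-Kh^o)=r_dv.$$

The bits on $I_1$ determine $j_1,\dots,j_{d-1}$. □

**Theorem 8** *Let $Q$ be any irreducible tridiagonal positive definite matrix of order $n\ge D\,2^{D+2}+1$. Then $N(Q)\ge2^{D(D+1)/2}$. Consequently,*

$$N(Q)\ge n^{(1/2-o(1))\log_2n}$$

*uniformly over all irreducible tridiagonal positive definite matrices of order $n$.*

*Proof* By sign changes and Lemma 6(a), we may assume that $Q$ is as above, with $n=2g_D+1$. Apply Lemma 7 to all gates, with $d=D$, $Y=0$ and $v=h^1$. Since $r_D=0$, the increment is affine in $t$. Distinct values of $t$ have distinct bit vectors. It remains to turn the schedule into solutions of (3). Put $s=t+1$.

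Let $\widehat h^i$ be $h^i$ with its components before $i$ replaced by zero. Then $Q\widehat h^i$ agrees with $-e_i$ in rows $1,\dots,n-1$, and with $Qh^i$ in row $n$. Hence $y(t)\triangleq\sum_ic_i\xi_i(t)\widehat h^i$ satisfies

$$Qy(t)=-c\circ\xi(t)+(\mu_0+s\mu_1)e_n$$

for some constants $\mu_0,\mu_1$, where $c_i=\xi_i=0$ at odd indices.

Set $x=y(t)+a+s\,a'$, with the vectors $a,a'$ chosen as follows.

- At each gate, choose $a_i,a_i'$ so that $a_i+sa_i'=\lambda_i(t)$. By (6), $\operatorname{sign}(x_i)=2\xi_i(t)-1$. Put $p_i=c_i/2$.
- Put $a_1=0$, and choose $a_3,a_5,\dots,a_n$ successively so that $(Qa)_i=c_i/2$ at every gate. This is possible because $Q_{i,i+1}\ne0$.
- At each odd index, let $\zeta_i=(Qa+\mu_0e_n)_i$ and put $p_i=|\zeta_i|$. Choose $a_i'$ of large magnitude and suitable sign so that $p_i\operatorname{sign}(x_i)=-\zeta_i$ for all $t\in T$.

Then (3) holds for every $t\in T$, with $b=Qa'+\mu_1e_n$. The resulting $|T|$ minimizers are pairwise opposed. The last assertion follows by taking $D=\log_2n-\log_2\log_2n-O(1)$. □

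### 4.2 Wider bands and grids

Suppose that the indices are partitioned into sets $B_1,M_1,B_2,\dots,M_m,B_{m+1}$, where the $M_j$ may be empty. Suppose also that every edge of $G(Q)$ lies within some *stage* $B_j\cup M_j\cup B_{j+1}$. Define

$$C_j\triangleq Q_{B_{j+1}M_j}Q_{M_jM_j}^{-1}Q_{M_jB_j}-Q_{B_{j+1}B_j}.$$

Call stage $j$ *absorbing* if some vector $h$ supported on $B_j\cup M_j$ has the following properties:

- its components on $B_j$ are nonzero, and have opposite signs if $|B_j|=2$;
- $(Qh)_{B_{j+1}}=0$;
- $h_i(Qh)_i<0$ for all $i\in M_j$.

**Lemma 9** *Let $Q$ be positive definite, and let every $C_j$ be nonsingular. Suppose that all $|B_j|=1$, or that all $|B_j|=2$ and $Q$ is Stieltjes. If $k\geq1$ stages are absorbing, then $N(Q)\ge2^{k-1}$.*

*Proof* Let $U_j$ be the union of the sets preceding $B_j$. For $b$ supported on $B_1$, put

$$J_j\triangleq b_{B_j}-Q_{B_jU_j}Q_{U_jU_j}^{-1}b_{U_j}.$$

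Eliminating $U_j$, $M_j$ and $B_j$ in this order gives $J_{j+1}=C_jP_j^{-1}J_j$, where $P_j$ is the Schur complement of $Q_{U_{j+1}U_{j+1}}$ onto $B_j$. These maps are invertible. We can thus choose $b$ so that $J_{m+1}=1$ in the first case and $J_{m+1}=(1,-1)^\top$ in the second.

In the first case every $J_j$ is nonzero. In the second case $C_jP_j^{-1}\ge0$ entrywise, so every $J_j$ has one positive and one negative component.

For an absorbing stage $j$, replace $h$ by $-h$ if necessary so that it has the signs of $J_j$ on $B_j$. Define $H$ to be $\eta h$ on $A\triangleq B_j\cup M_j$ and zero on all later sets, and determine $H_{U_j}$ from $(QH)_{U_j}=b_{U_j}$. The residual $\phi\triangleq b-QH$ vanishes outside $A$. It equals $J_j+O(\eta)$ on $B_j$ and $-\eta Qh$ on $M_j$. For small $\eta>0$, therefore, $\phi_iH_i>0$ for all $i\in A$.

Label these triples $(A_l,H^l,\phi^l)$, $l=1,\dots,k$, in the order of the stages. The sets $A_l$ are disjoint, and $H^l$ vanishes on $A_{l'}$ for $l'>l$. For $\sigma\in\{\pm1\}^k$ with $\sigma_1=1$, set

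$$x=\sum_l\varepsilon^l\sigma_lH^l,\qquad s=\sum_l\varepsilon^l\sigma_l,\qquad p=\sum_l\varepsilon^l|\phi^l|.$$

For small $\varepsilon>0$ we have $s>0$, and $\operatorname{sign}(x_i)=\sigma_l\operatorname{sign}(\phi^l_i)$ for $i\in A_l$. Hence

$$Qx=sb-\sum_l\varepsilon^l\sigma_l\phi^l=sb-p\circ\operatorname{sign}(x).$$

This is (3), and the $2^{k-1}$ vectors $x$ are pairwise opposed. □

**Theorem 10** *The bound $N(Q)\ge2^{k-1}$ holds for*

(a) *a positive definite matrix of order $2k+1$ and bandwidth two;*

(b) *a Stieltjes matrix of order $3k+2$ and bandwidth three;*

(c) *every Stieltjes matrix whose graph is a square grid with at least $8k+3$ vertices per side.*

*The matrices in (a) and (b) have entries in $\{0,\pm1,-4,11\}$ and condition number at most $21$.*

*Proof* In (a) and (b) all diagonal entries are $11$. The absolute values of the other entries in any row sum to at most $10$, so the spectrum lies in $[1,21]$.

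(a) Order the variables as $a_1,c_1,a_2,\dots,c_k,a_{k+1}$, with $B_j=\{a_j\}$ and $M_j=\{c_j\}$. Put $-4$ on the edges $a_jc_j$ and $c_ja_{j+1}$, and $+1$ on $a_ja_{j+1}$. Then $C_j=5/11$. The vector $h=(4,1)$ on $(a_j,c_j)$ shows that every stage is absorbing.

(b) Order the variables as $a_1,b_1,c_1,\dots,c_k,a_{k+1},b_{k+1}$, with $B_j=\{a_j,b_j\}$ and $M_j=\{c_j\}$. Put $-4$ on the edges $a_jc_j$, $c_jb_{j+1}$ and $b_ja_{j+1}$. Put $-1$ on $a_ja_{j+1}$ and $b_jb_{j+1}$. Then

$$C_j=\begin{bmatrix}1&4\\16/11&1\end{bmatrix}$$

is nonsingular. The vector $h=(16,-4,1)$ on $(a_j,b_j,c_j)$ shows that every stage is absorbing.

(c) Choose coordinates so that the grid contains all integer points with $\|v\|_\infty\le4k+1$. For $j=1,\dots,k$, select the ring $\|v\|_\infty=4j$. For odd $j$, call $(\pm4j,0)$ its *entries* and $(0,\pm4j)$ its *exits*. For even $j$, interchange these roles. Also select the axis segments joining the exits of each ring to the entries of the next. Finally, we may select the vertex $(4j+1,4j)$, whose only selected neighbor is the corner $(4j,4j)$.

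Take the principal submatrix on the selected vertices, and then its Schur complement onto the entries, exits and corners. By Lemma 6(a), it suffices to treat this Stieltjes matrix, which we again call $Q$. Two of its vertices are adjacent exactly when they were joined through eliminated vertices.

The stages alternate between two types. Between rings, $M_j$ is empty and $C_j$ is a positive diagonal matrix. Within a ring, $M_j$ consists of the four corners. Each corner $c$ is adjacent to one entry $a$ and one exit $e$, and the $(e,a)$ element of $C_j$ is $Q_{ec}Q_{ca}/Q_{cc}>0$.

Selecting the optional vertex decreases one $Q_{cc}$ and changes nothing else. It thus changes exactly one element of a positive $2\times2$ matrix. So for each ring, one of the two choices makes $C_j$ nonsingular.

Let $h$ be $1$ and $-1$ on the two entries of a ring, and put $h_c=\theta h_a/|Q_{ec}|$ at each corner. At either exit, $(Qh)_e=-\theta+\theta=0$. For small $\theta>0$, we have $h_c(Qh)_c<0$ at every corner. All $k$ ring stages are therefore absorbing, and Lemma 9 applies. □

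## 5 The $\ell_0$-path: lower bounds

We first show that the weighted $\ell_0$-penalty can impose finite domains without increasing the bandwidth. Let $A$ be symmetric of order $m$, and partition its indices into $\Delta$ and $\Gamma$, with $A_{\Gamma\Gamma}$ positive definite. Consider minimizing

$$E_t(y)\triangleq\tfrac12y^\top Ay+t\,b^\top y+\sum_{j\in\Delta}\alpha_j(y_j),\tag{7}$$

where $y_\Gamma$ is free, $y_j$ lies in a finite set $Z_j$ for $j\in\Delta$, and the functions $\alpha_j$ are arbitrary.

**Lemma 11** *Let $A$ have bandwidth $w\geq1$. Suppose that (7) has a unique minimizer for each $t$ in a finite set $T$, and that the parts $y_\Delta$ of these minimizers are distinct. Then there is an $\ell_0$-problem of bandwidth $w$, with at most $m+w\sum_j|Z_j|$ variables, for which $f_0$ has at least $|T|$ pieces. If $A$ has the Z-property, the matrix of that problem is Stieltjes.*

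*Proof* *Step 1.* Translating $y_\Gamma$ by a multiple of $t$ lets us assume $b_\Gamma=0$. Moving large multiples of $y_j^2$ from $\alpha_j$ into the quadratic form lets us assume that $A$ is positive definite. Put $\gamma_t=1+\eta t$ and $\psi_j(z)=\alpha_j(z)+b_jz/\eta$. Then

$$\tfrac12y^\top Ay-\frac{b^\top y}{\eta}+\gamma_t\sum_{j\in\Delta}\psi_j(y_j)=E_t(y)+\eta t\sum_{j\in\Delta}\alpha_j(y_j).\tag{8}$$

Fix $\eta>0$ so small that all $\gamma_t$ are positive and the minimizers are unchanged.

*Step 2.* We create a copy $y_{j,z}$ of $y_j$ for every $j\in\Delta$ and $z\in Z_j$. To make one copy, cut the current ordering just after $y_j$. Insert there, in order, copies of the last $w$ variables before the cut, or of all of them if there are fewer. In each term that straddles the cut, replace the left variable by its copy. Tie each copy $y'$ to its original $y$ by a term $K(y-y')^2$.

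This operation preserves the bandwidth and the Z-property. After all insertions, the quadratic form is positive definite on the subspace where all ties hold exactly. It is therefore positive definite everywhere when $K$ is large.

*Step 3.* Make all variables continuous, and replace the sum involving the $\psi_j$ in (8) by

$$\gamma\sum_{j\in\Delta}\sum_{z\in Z_j}\big(P-\psi_j(z)\big)\,|y_{j,z}-z|_0.$$

Up to a linear function of $\gamma$, the optimal value is

$$\min_S\Big[V_K(S)+\gamma\sum_{(j,z)\in S}\big(\psi_j(z)-P\big)\Big].\tag{9}$$

Here $S$ ranges over sets of pairs $(j,z)$, and $V_K(S)$ is the minimum of the quadratic part subject to $y_{j,z}=z$ on $S$.

As $K\to\infty$, $V_K(S)$ tends to the minimum with all ties enforced. This limit is $+\infty$ if $S$ assigns two values to one variable, and is finite otherwise. Choose $P$ so large that all weights are positive and, in the limit, no $S$ that omits a variable of $\Delta$ is optimal at any $\gamma_t$. For the remaining sets, the limit of (9) is the problem of minimizing (8), up to the term $-\gamma P|\Delta|$.

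Thus, for large $K$, the minimizing set in (9) is unique at each $\gamma_t$, and it differs for different $t$. The value function has $|T|$ distinct slopes at these points.

Finally, translate each $y_{j,z}$ by $z$, and choose a box containing the minimizers of all the problems defining $V_K(S)$. Give the unpenalized variables small positive weights. As these weights tend to zero, the concave value functions converge. Their one-sided slopes at the points $\gamma_t$ converge too, so they remain distinct. □

Part (a) below adapts the threefold recursion of [6, 9, 18] to quadratic couplings on a chain. Part (c) carries a signal together with its negative, a standard device for monotone circuits [10].

**Theorem 12** *There are $\ell_0$-problems with $n$ variables such that*

(a) *$Q$ is tridiagonal and Stieltjes, and $f_0$ has $n^{\Omega(\log n)}$ pieces;*

(b) *$Q$ has bandwidth two, and $f_0$ has $2^{\Omega(n)}$ pieces;*

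(c) *$Q$ is Stieltjes of bandwidth three, and $f_0$ has $2^{\Omega(n)}$ pieces.*

*Proof* (a) We use the digits in (4). A *level-$d$ problem* minimizes

$$\sum_i\omega_i(z_i-z_{i+1})^2+\sum_i\big[\alpha_i(z_i)+\beta_i\,r_d(t)\,z_i\big]$$

over integers $0\le z_i\le R_i$, where $\omega_i>0$. Start at level $D$ with one variable fixed at zero.

To pass from level $d$ to level $d-1$, replace each variable $z$, of range $R$, by three consecutive variables $z,v,z'$, of ranges $R$, $R+k_d$, $R$. The coupling to the left uses $z$, and the coupling to the right uses $z'$. Replace the term $\beta r_dz$ by

$$\beta r_{d-1}z-\tfrac12\beta m_d(v^2-z^2)+K\big[(v-z)^2+(v-z')^2-2\theta(2v-z-z')\big],\tag{10}$$

where $\theta\triangleq(r_{d-1}+\frac12)/m_d-\frac12$. Since $\theta$ is affine in $r_{d-1}$, the result is a level-$(d-1)$ problem.

The bracket in (10) equals $(v-z-\theta)^2+(v-z'-\theta)^2-2\theta^2$, and (4) gives $|\theta-j_d|<\frac12$. For large $K$, every minimizer therefore satisfies $z'=z$ and $v=z+j_d(t)$ in every triple, for all $t\in T$. Under these equations, (10) equals $\beta r_dz$ plus a function of $t$ alone. So the unique old minimizer extends to a unique new one, which also reveals $j_d(t)$.

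At level zero we have a problem of the form (7), with a tridiagonal Z-matrix, whose minimizer determines $t$. It has $3^D$ variables, each with at most $2^{D+1}$ values. Lemma 11 gives $2^{D(D+1)/2}$ pieces with at most $3\cdot6^D$ variables.

(b), (c) Consider a recursion in which each $y_j$ is either $L_j$ or $\operatorname{sign}(L_j)$, where

$$L_j\triangleq t\,b_j+\sum_{j-w\le i<j}\omega_{ji}y_i.$$

Assume that no sign is evaluated at zero for $t\in T$. Let the sign variables range over $\{\pm1\}$ and the others over $\mathbb R$, and minimize

$$\sum_j\varepsilon^j\big(\tfrac12y_j^2-y_jL_j\big).$$

The Hessian has bandwidth $w$, and it has the Z-property if all $\omega_{ji}\ge0$. After scaling to unit diagonal, its off-diagonal entries are $-\varepsilon^{(j-i)/2}\omega_{ji}$. It is thus positive definite for small $\varepsilon>0$.

At a minimizer, a continuous variable $y_j$ equals $L_j+\sum_{l>j}\varepsilon^{l-j}\omega_{lj}y_l$. A sign variable has the sign of the same expression whenever that expression is nonzero. The linear system for the continuous variables tends to a unit triangular one, so the minimizers stay bounded as $\varepsilon\downarrow0$. By induction on $j$, they converge to the values given by the recursion. For small $\varepsilon$, the minimizer is therefore unique, and its sign variables are those of the recursion.

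Let $T$ be the set of $2^k$ odd integers with $|t|<2^k$. Define

$$z_1=t,\qquad\sigma_j=\operatorname{sign}(z_j),\qquad z_{j+1}=z_j-2^{k-j}\sigma_j\qquad(j=1,\dots,k).$$

For $j\le k$, the number $z_j$ is odd and $|z_j|<2^{k-j+1}$. Hence no sign is evaluated at zero, and $t=\sum_j2^{k-j}\sigma_j$. The ordering $z_1,\sigma_1,z_2,\dots$ has $w=2$, so Lemma 11 proves (b).

For (c), suppose that two consecutive variables hold $y_1=z_j$ and $y_2=-z_j$. With $c=2^{k-j}$, continue by

$$\begin{aligned}&y_3=\operatorname{sign}(y_2),\qquad y_4=y_1,\qquad y_5=y_2+y_3,\qquad y_6=\operatorname{sign}(y_4),\\&y_7=(1+c)y_4+c\,y_5,\qquad y_8=y_5+(1+c)y_6.\end{aligned}$$

Then $y_7=z_{j+1}$ and $y_8=-z_{j+1}$. All coefficients are nonnegative, and $w=3$. Start from $(t,-t)$, repeat this block $k$ times, and apply Lemma 11. □

**Remark 13** Lemma 6 produces long capped paths on which the cap is inactive. Theorem 12 produces them in the opposite regime as well. Fix $\gamma_*>0$, and take $\delta$ so small that $\gamma_*p_i/\delta>|(q+Qx)_i|$ on the box for all $i$. For $\gamma\ge\gamma_*$, setting a component with $0<|x_i|\le\delta$ to zero strictly decreases the capped objective. Hence $f_{\rm cap}=f_0$ on $[\gamma_*,\infty)$.

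## 6 Comparing the three paths

*Proof of Theorem 1* The graph of a tridiagonal matrix is a forest. The graph of a matrix of bandwidth two is outerplanar: place the odd indices in increasing order around the circle, followed by the even indices in decreasing order. Theorem 4 thus gives the quasi-polynomial upper bounds.

For arbitrary $Q$, there are at most $9^n$ patterns. Each is valid on an interval of $\gamma$, where its objective value is quadratic. The lower envelope of these functions has $2^{O(n)}$ pieces.

The lower bounds for $f_1$ and $f_{\rm cap}$ follow from Lemma 6 and Theorems 8 and 10. Those for $f_0$ follow from Theorem 12. Adding uncoupled variables with $q_i=0$ extends the constructions to every $n$. □

**Corollary 14** *Let $\mathcal G$ be a class of graphs closed under taking subgraphs. For each of $f_0$, $f_1$ and $f_{\rm cap}$, the number of pieces is polynomially bounded over all Stieltjes instances with $G(Q)\in\mathcal G$ if and only if $\mathcal G$ excludes some chain.*

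*Proof* Sufficiency is Proposition 5. If $\mathcal G$ contains all chains, then it contains the graph of every tridiagonal matrix, and Theorem 1 applies. □

The weights play different roles for different penalties. A diagonal rescaling makes the $\ell_1$-weights equal while preserving the graph and the Z-property. Theorem 1 therefore holds for the unweighted $\ell_1$-path too. With equal weights, the $\ell_0$-path has at most $n+1$ pieces [14, Proposition 1]. So on the same banded Stieltjes data, the convex surrogate can have exponentially many pieces while the exact formulation has linearly many.

**Conclusion.** Once signed variables are allowed, the three solution paths have polynomial size on a subgraph-closed class only if the class excludes long chains. The Z-structure keeps them quasi-polynomial on outerplanar graphs, and this benefit is lost at bandwidth three.

Three questions are not settled here. The first is the exact constant in the exponent for chains. The second is whether Theorem 4 extends to Stieltjes matrices on all graphs of treewidth two. The third is the size of the $\ell_1$-path when the grid matrix is uniform and the weights are equal as well, since our bounds for a prescribed matrix use unequal weights.
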